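# THE EMPIRICAL DISCREPANCY OVER LOWER LAYERS FOR AN ARBITRARY DISTRIBUTION: RATES, THE CENTRAL LIMIT THEOREM AND THE ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the empirical discrepancy over lower layers for an i.i.d. sample from an arbitrary distribution $\mu$ on $R^\beta$, $1\le\beta\le\infty$. The quantity $1+n^{1/2}ED_n$ is determined, up to absolute constant factors, as the sum of two deterministic terms. One measures how much mass a set with few comparable pairs can carry, and the other is a Gaussian supremum cut off at the scale of the sample. The lower layers are shown to satisfy the uniform central limit theorem if and only if they are pregaussian, so the combinatorial condition needed for general classes of sets is redundant. A necessary and sufficient condition for the bounded law of the iterated logarithm also follows. Elementary integrals give the rate to within a factor $\log n$, and give separate necessary and sufficient conditions for the central limit theorem.

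*AMS subject classifications.* Primary 60F17, 60F15; secondary 06A07, 62G30.

*Key words and phrases.* Lower layers, empirical discrepancy, Donsker class, pregaussian class, antichains.

**1. Introduction.** Let $T_1,T_2,\ldots$ be i.i.d. with distribution $\mu$ on $R^\beta$, where $\beta=\infty$ is allowed, and let $\mu_n$ be the empirical measure. Order $R^\beta$ coordinate-wise, and let $\mathscr L$ be the class of lower layers, that is, of downward closed Borel sets. We study

$$D_n=\sup_{L\in\mathscr L}|\mu_n(L)-\mu(L)|.$$

For finite $\beta$, following work of Blum (1955), Dehardt (1971) and Steele (1978), Wright (1981) found exactly which distributions give $D_n\to0$ a.s.: no marginal of $\mu$, including $\mu$ itself, may have a continuous part charging a strictly decreasing graph. His paper ends with the question of the law of the iterated logarithm in the plane.

The later results known to us concern special distributions. For the uniform distribution on a cube, $ED_n$ has order $n^{-1/\beta}$ if $\beta\ge3$, and the law of the iterated logarithm fails also for $\beta=2$ (Steele (1977), Dudley (1982)). The order on the square is $n^{-1/2}(\log n)^{3/4}$ (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)). The risk bounds of Han et al. (2019) for isotone regression likewise require a lattice design or a density bounded above and below. At the other extreme, if $\mu$ has masses $p_i$ on a countable antichain, the Durst–Borisov theorem says that the central limit theorem holds exactly when $\sum p_i^{1/2}<\infty$ (see Dudley (1999)).

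Our purpose is to treat the rate, the central limit theorem and the iterated logarithm for every $\mu$, as Wright treated the law of large numbers. Theorem 1 gives elementary bounds differing by at most a factor of order $\log n$. Theorem 2 gives the exact order of $1+n^{1/2}ED_n$. All constants are independent of $\mu$, $n$ and $\beta$.

A suitably measurable class of sets is Donsker if and only if two conditions hold: it is pregaussian, and the logarithm of its number of traces on the sample is $o(n^{1/2})$ in probability (Giné and Zinn (1984), Talagrand (1988)). The second condition cannot be dropped in general, as the finite subsets of $[0,1]$ show. Theorem 3 proves that for lower layers it can always be dropped. Theorem 4 treats the iterated logarithm. Planar examples with uniform marginals show that both limit theorems can hold, that both can fail, and that the iterated logarithm bound can hold alone.

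Several techniques are borrowed. Lemma 2 combines chaining through brackets (Ossiander (1987)) with bounds in terms of code length (compare Audibert and Bousquet (2007)). The code records only labels not implied by earlier ones, in the spirit of Kleitman and Winston (1982). Lemma 5 uses the smooth maximum as in Chatterjee (2005). The step particular to lower layers is Lemma 3, which turns a set with few comparable pairs into many independent Gaussian increments.

**2. Results.** The letters $c,C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. Put $\nu_n=n(\mu_n-\mu)$ and $d(L,L')=\mu(L\triangle L')$. For a finite set $F$, let $\downarrow F$ and $\uparrow F$ be the sets of points below, respectively above, some point of $F$.

Write $D_n=\max(D_n^+,D_n^-)$ with $D_n^\pm=\sup_L\pm(\mu_n-\mu)(L)$. The supremum $D_n^+$ is attained at $\downarrow F$ for a subset $F$ of the sample, so it is measurable. Reflecting in the origin and taking complements interchanges $D_n^+$ and $D_n^-$ and preserves all the quantities in our bounds. Changing one observation changes $D_n$ and $D_n^\pm$ by at most $1/n$, so their variances are at most $1/n$.

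For a Borel set $V$ let $e(V)=(\mu\times\mu)\{(x,y)\in V\times V:x\le y\}$, and define

$$\alpha(t)=\sup\{\mu(V):e(V)\le t\mu(V)\},\qquad A_n=\sup_{1/n\le t\le1}t^{-1/2}\alpha(t).$$

Since $\alpha(1)=1$, we have $A_n\ge1$. The *depth* of $x$ relative to $L\in\mathscr L$ is

$$\delta_L(x)=\begin{cases}\mu\{y\in L:y\ge x\},&x\in L,\\ \mu\{y\notin L:y\le x\},&x\notin L.\end{cases}$$

With $1/0=\infty$, set

$$B_n=\sup_{L\in\mathscr L}\int\min(n^{1/2},\delta_L^{-1/2})\,d\mu .$$

The parts of $\{\delta_L\le t\}$ inside and outside $L$ each satisfy $e(V)\le t\mu(V)$. Hence

$$\mu\{\delta_L\le t\}\le2\alpha(t),\tag{1}$$

and integration gives

$$1\le B_n\le1+\int_{1/n}^1\alpha(t)t^{-3/2}dt\le1+A_n\log n.\tag{2}$$

THEOREM 1. *For every $\mu$ and $n$,*

$$cA_n\le1+n^{1/2}ED_n\le CB_n.$$

PROOF. The proof rests on three lemmas.

LEMMA 1. *Let $K_s$ be finitely many Borel sets, and let numbers $\ell_s\ge0$ satisfy $\sum_s2^{-\ell_s}\le1$. For any random index $\sigma$, which may depend on the sample, and for $0<\lambda\le1$,*

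$$E|\nu_n(K_\sigma)|\le\lambda nE\mu(K_\sigma)+\lambda^{-1}(1+E\ell_\sigma).$$

PROOF. The binomial distribution gives $E\exp(\pm\lambda\nu_n(K))\le\exp(\lambda^2n\mu(K))$. Therefore

$$E\sum_s2^{-\ell_s}\exp\big(\lambda|\nu_n(K_s)|-\lambda^2n\mu(K_s)\big)\le2.$$

Keep only the term $s=\sigma$ and apply Jensen's inequality. ∎

Let $Z_1,Z_2,\ldots$ be a second sample from $\mu$, independent of the first. For $L\in\mathscr L$ define

$$L_k^-=\downarrow\{Z_i\in L:i\le k\},\qquad L_k^+=\big(\uparrow\{Z_i\notin L:i\le k\}\big)^c,\qquad \Delta_k(L)=L_k^+\setminus L_k^-.$$

Then $L_k^-\subset L\subset L_k^+$. Let $\ell_k(L)$ be the number of $i\le k$ with $Z_i\in\Delta_{i-1}(L)$. Given the $Z_i$, these objects depend on $L$ only through its *word* $(\chi_L(Z_1),\ldots,\chi_L(Z_k))$.

The $i$th letter is forced by the earlier ones unless $Z_i\in\Delta_{i-1}(L)$. If each unforced letter is decided by a fair coin, the word of $L$ appears with probability $2^{-\ell_k(L)}$. So

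$$\sum_{\text{words}}2^{-\ell_k}\le1.\tag{3}$$

Put $g_k(L)=\int\min(k,1/\delta_L)\,d\mu$ and $H_k=\sup_Lg_k(L)$. Since $P[x\in\Delta_k(L)]=(1-\delta_L(x))^k$,

$$kE\mu(\Delta_k(L))\le E\ell_k(L)=\int\sum_{i<k}(1-\delta_L)^i\,d\mu\le g_k(L).\tag{4}$$

By (1),

$$1\le g_k(L)\le H_k\le1+2\int_1^k\alpha(1/s)\,ds\le4k^{1/2}A_k.\tag{5}$$

A *random lower layer* will always have a jointly measurable indicator and be independent of $\{Z_i\}$. It may depend on $\{T_i\}$. For such an $L$, (4) holds conditionally on $L$. By (3), Lemma 1 applies conditionally on $\{Z_i\}$ to sets indexed by words.

LEMMA 2. *For a random lower layer $L$ and $1\le k\le n$,*

$$E|\nu_n(L)-\nu_n(L_k^+)|\le Cn^{1/2}\sup_{L'\in\mathscr L}\int\min\big(n^{1/2},\ \delta_{L'}^{-1/2},\ k^{-1/2}\delta_{L'}^{-1}\big)\,d\mu .$$

PROOF. Let $k_j=2^jk$, and choose $J$ with $k_J\le n<2k_J$. For $1\le j\le J$, the set $L_{k_{j-1}}^+\setminus L_{k_j}^+$ is determined by the word of length $k_j$ and lies in $\Delta_{k_{j-1}}(L)$. Lemma 1 with $\lambda=(k_j/n)^{1/2}$, together with (4), gives

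$$E|\nu_n(L_{k_{j-1}}^+\setminus L_{k_j}^+)|\le4(n/k_j)^{1/2}Eg_{k_j}(L).$$

With $\Delta=\Delta_{k_J}(L)$ we have $|\nu_n(L_{k_J}^+\setminus L)|\le|\nu_n(\Delta)|+n\mu(\Delta)$. By Lemma 1 with $\lambda=1$, this has mean at most $6Eg_{k_J}(L)$. The total is therefore at most

$$10n^{1/2}E\int\sum_{j=0}^J\min\big(k_j^{1/2},\,k_j^{-1/2}\delta_L^{-1}\big)\,d\mu .$$

Summing the geometric series under the integral proves the lemma. ∎

Take $k=1$ and let $L$ attain $D_n^+$. The set $L_1^+$ is either $R^\beta$ or the complement of $\uparrow\{Z_1\}$, so $E|\nu_n(L_1^+)|\le n^{1/2}$. Thus $n^{1/2}ED_n^+\le CB_n$, and reflection completes the upper bound.

For the lower bound, call a pair $(V,t)$ with $t>0$ *sparse* if $\mu(V)>0$ and $e(V)\le t\mu(V)$. A *reduction* of it is a sparse pair $(V',t/16)$ with $V'\subset V$ and $\mu(V')\ge\mu(V)/2$. A reduction increases the ratio $\mu(V)t^{-1/2}$. A sparse pair with no reduction is *stable*. For later use, we allow $\le$ in these definitions to be replaced by any transitive Borel relation $\preceq$ containing it.

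LEMMA 3. *If $(V,t)$ is stable for $\preceq$, there are disjoint Borel sets $L_0,K_1,\ldots,K_m$ such that $L_0\cup\bigcup_{i\in I}K_i\in\mathscr L$ for every $I\subset\{1,\ldots,m\}$, and the numbers $p_i=\mu(K_i\cap V)$ satisfy*

$$p_i\le4t,\qquad\sum_ip_i\ge c\mu(V).$$

PROOF. Let $a=\mu(V)$, and let $V_1$ consist of those $x\in V$ with $\mu\{y\in V:y\preceq x\}\le4t$. Markov's inequality gives $\mu(V_1)\ge3a/4$.

For $y\in V_1$ put $q(y)=\mu\{x\in V_1:y\preceq x\}$. Again by Markov's inequality, $\mu\{q>8t\}\le a/8$. The set $V'=\{y\in V_1:q(y)\le t/16\}$ has $e(V')\le t\mu(V')/16$, so stability forces $\mu(V')<a/2$. Consequently $1/16<q/t\le8$ on a set of measure at least $a/8$.

Let $x_1,\ldots,x_m$ be the points, with multiplicity, of a Poisson process on $V_1$ with mean measure $\mu/t$. Let $K_i$ be the set of $y\in R^\beta$ for which $y\preceq x_j$ holds for $j=i$ and for no other index. Let $L_0$ be the set of $y$ for which it holds for at least two indices. Then $L_0$ is a lower layer, and so is

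$$L_0\cup\bigcup_{i\in I}K_i=L_0\cup\bigcup_{i\in I}\{y:y\preceq x_i\}.$$

Since $x_i\in V_1$, we have $p_i\le4t$. A point $y\in V_1$ lies in some $K_i$ with probability $s\exp(-s)$, where $s=q(y)/t$. Hence $E\sum p_i\ge\exp(-8)a$, and some realization has the required properties. ∎

Let $\epsilon_k$ be independent random signs, and put $R_n=E\sup_L\sum_{k\le n}\epsilon_k\chi_L(T_k)$. The usual symmetrization inequality (van der Vaart and Wellner (1996), Lemma 2.3.6) gives $R_n\le2nED_n+n^{1/2}$. It therefore suffices to prove

$$R_n\ge cn^{1/2}\mu(V)t^{-1/2}\tag{6}$$

for every sparse pair with $t\ge1/n$. After successive reductions, we may suppose instead that either the pair is stable with $t\ge1/n$, or it is sparse with $1/(16n)\le t<1/n$.

In the first case use Lemma 3, and include $K_i$ in the layer exactly when its signed sum is positive. Let $Y_i=\sum_k\epsilon_k\chi_{K_i\cap V}(T_k)$. Jensen's inequality gives $R_n\ge\frac12\sum E|Y_i|$. Now $EY_i^2=np_i$ and $EY_i^4\le np_i+3(np_i)^2$, so by Hölder's inequality

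$$E|Y_i|\ge np_i(1+3np_i)^{-1/2}\ge np_i(13nt)^{-1/2}.$$

This proves (6).

For the second case, let $\omega_n$ be the largest number of pairwise incomparable points among $T_1,\ldots,T_n$, and let $I$ index such a family $F$. For every choice of signs,

$$L_\epsilon=(\downarrow F\setminus F)\cup\{T_i:i\in I,\ \epsilon_i=1\}\tag{7}$$

is a lower layer. Averaging over the signs shows $R_n\ge E\omega_n/2$.

Let $k=\lceil n/2\rceil$. From the indices $i\le k$ with $T_i\in V$, delete those for which $T_i\le T_j\in V$ for some other $j\le k$. The remaining points are incomparable, and their expected number is at least $k\mu(V)-k(k-1)e(V)$. This holds for any Borel $V$, so

$$E\omega_n\ge n\alpha(1/n)/4.\tag{8}$$

In the present case $\alpha(1/n)\ge\mu(V)$ and $n^{1/2}\ge t^{-1/2}/4$, so (6) follows. Theorem 1 is proved. ∎

The variable $\omega_n$ is the largest number of distinct observations on one strictly decreasing graph. The following form of the theorem is thus a quantitative counterpart of Wright's criterion.

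COROLLARY. *For every $\mu$, $A_n\asymp\max_{k\le n}k^{-1/2}E\omega_k$, and*

$$c\max_{k\le n}\frac{E\omega_k}{k^{1/2}}\le1+n^{1/2}ED_n\le C\sum_{k\le n}\frac{E\omega_k}{k^{3/2}}.$$

*In particular, if $E\omega_n$ has exact order $n^\gamma$ with $\gamma>1/2$, then $ED_n$ has exact order $n^{\gamma-1}$.*

PROOF. By (8), $\alpha(1/s)\le4E\omega_k/k$ for $k\le s<k+1$. With (2) and Theorem 1, this proves everything except the bound $E\omega_k\le Ck^{1/2}A_k$.

Given both samples, each of the $2^{\omega_n}$ layers (7) is determined by its word of length $n$ and by which of the $T_i\in\Delta_n(L_\epsilon)$ it contains. By (3), the numbers $2^{-\ell_n(L_\epsilon)-n\mu_n(\Delta_n(L_\epsilon))}$ have sum at most one over these layers. Jensen's inequality, Lemma 1 with $\lambda=1$, and (4) give

$$E\omega_n\le E\ell_n(L_\epsilon)+nE\mu_n(\Delta_n(L_\epsilon))\le5H_n.$$

Now use (5). ∎

Neither bound in Theorem 1 is always exact. On the uniform square, $A_n$ is bounded, $B_n$ has order $\log n$, and $n^{1/2}ED_n$ has order $(\log n)^{3/4}$. The missing term is Gaussian.

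Let $W$ be the centered Gaussian process with $EW(K)W(K')=\mu(K\cap K')$. For a nonempty finite family $\mathscr F$ of Borel sets, put $w(\mathscr F)=E\max_{K\in\mathscr F}W(K)$. For $\mathscr F\subset\mathscr L$, put $r(\mathscr F)=\sup_L\min_{K\in\mathscr F}d(L,K)$. With $\mathscr F$ ranging over the nonempty finite subfamilies of $\mathscr L$, define

$$\Gamma_n=\inf_{\mathscr F}\{w(\mathscr F)+n^{1/2}r(\mathscr F)\},\qquad w(\mathscr L)=\sup_{\mathscr F}w(\mathscr F).$$

These numbers depend only on the pseudometric space $(\mathscr L,d)$. The majorizing measure theorem of Talagrand (1987) expresses $w$ in terms of that metric up to constants, but we shall not need it.

THEOREM 2. *For every $\mu$ and $n$,*

$$|n^{1/2}ED_n-\Gamma_n|\le C\big(A_n+(A_n\Gamma_n)^{1/2}\big)\tag{9}$$

*and*

$$1+n^{1/2}ED_n\asymp A_n+\Gamma_n.\tag{10}$$

Thus $n^{1/2}ED_n/\Gamma_n\to1$ whenever $A_n=o(\Gamma_n)$. Also, since $A_n$ and $\Gamma_n$ are nondecreasing, $k^{1/2}ED_k\le C(1+n^{1/2}ED_n)$ for all $k\le n$.

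PROOF. We pass to a finite family and then compare with $W$.

LEMMA 4. *There is a finite $\mathscr N_n\subset\mathscr L$ with $r(\mathscr N_n)\le3H_n/n$ and $\log|\mathscr N_n|\le4H_n$. There is also a random variable $U_n$ with $EU_n\le16H_n$ such that*

$$|\nu_n(L)-\nu_n(L')|\le U_n\quad\text{whenever}\quad d(L,L')\le3H_n/n.$$

PROOF. Write $H=H_n$, and consider a finite family whose mutual distances exceed $3H/n$. By (4), each member satisfies both $\ell_n(L)\le3H$ and $\mu(\Delta_n(L))\le3H/n$ with probability at least $1/3$. For some realization of $\{Z_i\}$, then, a third of the members satisfy both. These members have distinct words, because two layers with the same word differ only within $\Delta_n$. By (3) the family has at most $3\cdot2^{3H}$ members. Let $\mathscr N_n$ be a maximal such family.

Let $U$ be the supremum of $n\mu_n(L\setminus L')$ over pairs with $\mu(L\setminus L')\le3H/n$. Replacing $L$ by $\downarrow\{T_i\in L\}$ and $L'$ by $(\uparrow\{T_i\notin L'\})^c$ preserves the count and shrinks the difference. So $U$ is attained by a pair of random lower layers.

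For this pair, $K=L_n^+\setminus(L')_n^-$ contains $L\setminus L'$, and $E\mu(K)\le5H/n$ by (4). Apply Lemma 1 to pairs of words, with lengths $\ell_n(L)+\ell_n(L')$ and $\lambda=1$. This gives $EU\le10H+1+2H\le13H$. Finally,

$$\nu_n(L)-\nu_n(L')\le n\mu_n(L\setminus L')+n\mu(L'\setminus L)$$

for all $L,L'$, so $U_n=U+3H$ will do. ∎

Let $\tau$ be Poisson with mean $n$, independent of the sample, and put $\xi(K)=\sum_{k\le\tau}\chi_K(T_k)-n\mu(K)$.

LEMMA 5. *For a nonempty finite family $\mathscr F$ of Borel sets, $0<\lambda\le1$, and either choice of sign,*

$$\Big|E\max_{K\in\mathscr F}\big(\pm\xi(K)\big)-n^{1/2}w(\mathscr F)\Big|\le\lambda n^{1/2}w(\mathscr F)+\lambda^{-1}\log|\mathscr F|.$$

PROOF. For $z\in R^{\mathscr F}$ let $\Phi(z)=\log\sum_K\exp z_K$. This lies between $\max z_K$ and $\max z_K+\log|\mathscr F|$.

Let $\xi_s$ be the centered Poisson process with mean measure $s\mu$, evaluated on $\mathscr F$. Let $W_s$ be an independent Brownian motion in $R^{\mathscr F}$ with $W_1$ distributed as $W$. For $\theta=\pm\lambda$ and $\kappa>0$ set

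$$f(s)=E\Phi(\theta\xi_s+\lambda\kappa^{1/2}W_{n-s}),\qquad0\le s\le n.$$

The first and second derivatives of $\Phi$ are bounded. Differentiating by means of the two generators gives

$$f'(s)=E\int\Big[\log(1-p+p\exp\theta)-\theta p-\tfrac12\kappa\lambda^2p(1-p)\Big]d\mu .$$

Here $p(x)=\sum_{K\ni x}\exp z_K/\sum_K\exp z_K$, with $z$ the argument of $\Phi$ above.

For $|u|\le\lambda$, the second derivative of $u\mapsto\log(1-p+p\exp u)$ lies between $p(1-p)\exp(-\lambda)$ and $p(1-p)\exp\lambda$. Hence $f'\le0$ if $\kappa=\exp\lambda$, and $f'\ge0$ if $\kappa=\exp(-\lambda)$. Compare $f(0)$ with $f(n)$ in each case, divide by $\lambda$, and use $|\exp(\pm\lambda/2)-1|\le\lambda$. ∎

Write $w_n=w(\mathscr N_n)$. By Lemma 4, $nD_n^+$ differs from $\max_{\mathscr N_n}\nu_n$ by at most $U_n$. Also $|\xi(K)-\nu_n(K)|\le|\tau-n|$, which has mean at most $n^{1/2}$. Lemma 5 and (5) therefore give

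$$|n^{1/2}ED_n^+-w_n|\le\inf_{0<\lambda\le1}(\lambda w_n+CA_n/\lambda)\le C\big(A_n+(A_nw_n)^{1/2}\big).\tag{11}$$

Next let $\mathscr F,\mathscr G\subset\mathscr L$ be finite, and replace each member of $\mathscr G$ by a nearest member of $\mathscr F$. The standard bound for a finite Gaussian maximum gives $w(\mathscr G)\le w(\mathscr F)+(2r(\mathscr F)\log|\mathscr G|)^{1/2}$. By the inequality of arithmetic and geometric means, followed by the infimum over $\mathscr F$,

$$w(\mathscr G)\le\Gamma_n+n^{-1/2}\log|\mathscr G|.\tag{12}$$

So $w_n\le\Gamma_n+CA_n$. The definition of $\Gamma_n$ gives $\Gamma_n\le w_n+CA_n$. With (11), this proves (9) for $D_n^+$, and by reflection for $D_n^-$. The variance bound shows that $ED_n$ is within $2n^{-1/2}$ of $\max(ED_n^+,ED_n^-)$, so (9) holds.

The upper bound in (10) follows at once. For the lower bound, (9) gives $n^{1/2}ED_n\ge\Gamma_n/2-CA_n$, and we combine this with Theorem 1. ∎

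The class $\mathscr L$ is *Donsker* if $n^{-1/2}\nu_n$ converges weakly in $\ell^\infty(\mathscr L)$ to a tight limit. Equivalently, $(\mathscr L,d)$ is totally bounded and $n^{-1/2}\nu_n$ is asymptotically uniformly $d$-equicontinuous in outer probability (van der Vaart and Wellner (1996), Section 2.1.2). It is *pregaussian* if $W$, or equivalently the bridge $W-W(R^\beta)\mu$, has a version with bounded, uniformly $d$-continuous paths on $\mathscr L$.

THEOREM 3. *Let $\mu$ be arbitrary.*

(a) *$n^{1/2}ED_n\le Cw(\mathscr L)$ for all $n$.*

(b) *$\mathscr L$ is Donsker if and only if it is pregaussian.*

(c) *If the functions $\delta_L^{-1/2}$, $L\in\mathscr L$, are uniformly integrable, then $\mathscr L$ is Donsker. This holds in particular if $\int_0^1\alpha(t)t^{-3/2}dt<\infty$.*

(d) *If $\mathscr L$ is Donsker, then $\alpha(t)=o(t^{1/2})$ as $t\to0$, and $\sup_Ls\,\mu\{\delta_L^{-1/2}\ge s\}\to0$ as $s\to\infty$.*

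PROOF. Suppose $M=(2\pi)^{1/2}w(\mathscr L)$ is finite. Let $\rho(\eta)$ be the supremum, over finite $\mathscr F\subset\mathscr L$, of

$$E\max\{|W(L)-W(L')|:L,L'\in\mathscr F,\ d(L,L')\le\eta\}.$$

We first bound $\alpha$ in terms of $M$ and $\rho$.

Let $(V,t)$ be stable for some relation $\preceq$, and take the sets of Lemma 3. For any set $J$ of indices,

$$E\max_{I\subset J}\Big[W\Big(L_0\cup\bigcup_{i\in I}K_i\Big)-W(L_0)\Big]=(2\pi)^{-1/2}\sum_{i\in J}\mu(K_i)^{1/2}.\tag{13}$$

Taking all the indices, we find

$$c\mu(V)t^{-1/2}\le\sum p_i^{1/2}\le\sum\mu(K_i)^{1/2}\le M.$$

At most $Mt^{-1/4}$ of the $K_i$ have measure exceeding $t^{1/2}$, and these contribute at most $2Mt^{1/4}$ to $\sum p_i^{1/2}$. The remaining $K_i$ have total measure at most $Mt^{1/4}$. Applying (13) to them gives

$$\mu(V)t^{-1/2}\le C\min\{M,\ \rho(Mt^{1/4})+Mt^{1/4}\}.\tag{14}$$

A sparse pair need not reduce to a stable one for $\le$, so we coarsen the order. Enumerate the rationals. Write $x\preceq_Ny$ if $x_i\ge q$ implies $y_i\ge q$ for every $i\le\min(N,\beta)$ and each of the first $N$ rationals $q$. These relations decrease to $\le$. Thus, if $(V,t)$ is sparse for $\le$, then $(V,2t)$ is sparse for $\preceq_N$ for some $N$.

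For this $N$, the space splits into finitely many cells, say $m_N$, within each of which all points are related. By the Cauchy–Schwarz inequality, every pair $(V',t')$ that is sparse for $\preceq_N$ has $t'/\mu(V')\ge1/m_N$. Each reduction divides this quotient by at least 8. Successive reductions of $(V,2t)$ therefore end at a stable pair, to which (14) applies. Since the right side of (14) is nondecreasing in $t$,

$$t^{-1/2}\alpha(t)\le C\min\{M,\ \rho(2Mt^{1/4})+Mt^{1/4}\}.\tag{15}$$

In particular $A_n\le CM$. Since $\Gamma_n\le w_n+CA_n$, part (a) follows from (10).

A Donsker class is pregaussian. Conversely, suppose that $\mathscr L$ is pregaussian. Then $M<\infty$, and $\rho(\eta)\to0$ as $\eta\to0$, by the integrability of Gaussian suprema and dominated convergence. So (15) gives $\alpha(t)=o(t^{1/2})$, which with (1) proves (d). By (5), $H_n=o(n^{1/2})$, and Lemma 4 shows that $\mathscr L$ is totally bounded.

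Fix $\eta>0$ and let

$$\mathscr F=\{L\setminus L':L,L'\in\mathscr N_n,\ d(L,L')\le2\eta\}.$$

For large $n$, Lemma 4 gives

$$\sup_{d(L,L')\le\eta}|\nu_n(L)-\nu_n(L')|\le2U_n+2\max_{\mathscr F}|\nu_n|.\tag{16}$$

Because $W(L\setminus L')=W(L\cup L')-W(L')$, we have $w(\mathscr F)\le\rho(2\eta)$. Since $\emptyset\in\mathscr F$, Lemma 5 with $\lambda=1$ yields

$$E\max_{\mathscr F}|\xi|\le4n^{1/2}\rho(2\eta)+16H_n.$$

Now $E\max_{\mathscr F}|\nu_k|$ is nondecreasing in $k$, $P[\tau\ge n]\ge1/2$, and $\nu_\tau=\xi-(\tau-n)\mu$. Hence

$$E\max_{\mathscr F}|\nu_n|\le2E\max_{\mathscr F}|\xi|+4\eta n^{1/2}.$$

The right side of (16) therefore has mean at most $Cn^{1/2}(\rho(2\eta)+\eta)+o(n^{1/2})$. This is asymptotic equicontinuity, and (b) is proved.

For (c), uniform integrability implies

$$b_k=\sup_L\int\min(\delta_L^{-1/2},\,k^{-1/2}\delta_L^{-1})\,d\mu\to0.$$

It also gives $H_n\le n^{1/2}\sup_L\int\delta_L^{-1/2}d\mu=O(n^{1/2})$, so $\mathscr L$ is totally bounded.

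Within a fixed finite subfamily, let $L,L'$ maximize $|\nu_n(L)-\nu_n(L')|$ subject to $d(L,L')\le\eta$. Their words of length $k$ differ with probability at most $k\eta$. By Lemma 2, for $n\ge k$ and $s>0$,

$$P[n^{-1/2}|\nu_n(L)-\nu_n(L')|>s]\le k\eta+Cb_k/s.$$

Letting $n\to\infty$ gives the same bound for the oscillation of the bridge on every finite subfamily, and hence on a countable dense one. Let $\eta\to0$ and then $k\to\infty$. The bridge is a.s. uniformly continuous on that dense subfamily, so $\mathscr L$ is pregaussian and (b) applies. The last assertion of (c) follows from (1). ∎

For masses $p_i$ on an antichain, $\delta_L=p_i$ at the $i$th atom, and the uniform integrability in (c) is exactly the Durst–Borisov condition.

THEOREM 4. *For every $\mu$, the upper limit of $(n/\log\log n)^{1/2}D_n$ is a.s. finite if*

$$A_n+\Gamma_n=O\big((\log\log n)^{1/2}\big),$$

*and is a.s. infinite otherwise.*

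PROOF. The sequence $nD_n$ is a submartingale. The bounded differences inequality (McDiarmid (1989)) gives $E\exp(\lambda n(D_n-ED_n))\le\exp(\lambda^2n/8)$. By Doob's inequality,

$$P[\max_{k\le n}kD_k\ge nED_n+s]\le\exp(-2s^2/n).$$

Take $n=2^j$ and $s=(n\log\log n)^{1/2}$. The Borel–Cantelli lemma and (10) give the first assertion.

If the condition fails, (10) and the variance bound show that $(n/\log\log n)^{1/2}D_n\to\infty$ in probability along a subsequence. The second assertion follows. ∎

The following two planar examples use the same data: numbers $h_1,h_2,\ldots\in\{1,3\}$, with $a_0=1$ and $a_j=3^{-j}h_1\cdots h_j$.

EXAMPLE 1. Begin with the unit square. Divide each square of generation $j-1$ by a $9\times9$ grid and keep nine subsquares. If $h_j=1$, keep the increasing diagonal. If $h_j=3$, keep the increasing diagonals of the three $3\times3$ blocks on the decreasing diagonal. Let $\mu$ give mass $9^{-j}$ to each square of generation $j$. Its marginals are uniform, so boundaries of squares may be ignored. We claim that

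$$1+n^{1/2}ED_n\asymp\sum_{0\le j\le\log_9n}a_j.\tag{17}$$

Put $t=9^{-j}$ and $h=3^ja_j$. The squares of generation $j$ split into $h$ chains, so $2e(V)\ge\mu(V)^2/h-t\mu(V)$ for every $V$. They also include $h$ mutually incomparable squares. Thus

$$\alpha(9^{-j})\asymp3^{-j}a_j,\tag{18}$$

and (2) with Theorem 1 gives the upper bound in (17).

Now fix $j$. For a square $Q$ of generation $i\le j$, let $X(Q)$ be the maximum of $W$ over the downward closed unions of generation $j$ squares in $Q$. Put $x_i=EX(Q)$.

The children of a square of generation $i-1$ form $h_i$ mutually incomparable chains. If $Q_1,Q_2,Q_3$ are the lowest three squares of one chain, that chain can contribute either $X(Q_1)$ or $W(Q_1)+W(Q_2)+X(Q_3)$. Both have mean $x_i$, and their difference contains the independent summand $W(Q_2)$. Hence

$$x_{i-1}\ge h_i\big(x_i+\tfrac12E|W(Q_2)|\big)=h_i(x_i+c3^{-i}),$$

so $x_0\ge c(a_1+\cdots+a_j)$.

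The numbers $f_i$ of admissible unions in a square of generation $i$ satisfy $f_j=2$ and $f_{i-1}\le(9f_i)^{h_i}$. Thus $\log f_0\le C3^j$. By (12), $\Gamma_n\ge x_0-C$ for $n\ge9^j$, and (10) completes the proof of (17).

It follows from (17), (18) and Theorem 3(c) that $\mathscr L$ is Donsker exactly when $\sum a_j<\infty$. This can happen although $\mu$ charges no chain, since a chain has measure at most $(h_1\cdots h_j)^{-1}$ for every $j$. If $a_j$ has order $j^{-1}(\log j)^{-1/2}$, the iterated logarithm bound holds but the central limit theorem fails. If $a_j\equiv1$, both fail. In that case $A_n$ is bounded while $n^{1/2}ED_n$ has order $\log n$, so the logarithm in (2) is needed.

EXAMPLE 2. Suppose $a_j\to0$. Take squares $P_0,P_1,\ldots$, each entirely below the next in the coordinate-wise order. In $P_j$ place $3^ja_j$ mutually incomparable increasing segments, each with uniform mass $b9^{-j}$, where $b\in[2/3,1]$ normalizes $\mu$. Write $m_j=\mu(P_j)=b3^{-j}a_j$.

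Taking $V=P_j$ shows $\alpha(9^{-j})\ge m_j$. The segments in $P_0,\ldots,P_j$ lie on $h=3^ja_j$ chains, and the later squares have total mass at most $m_j/2$. So $e(V)\ge\mu(V)^2/(8h)$ whenever $\mu(V)\ge m_j$, and (18) holds again.

Nevertheless $\mathscr L$ is always Donsker. On each segment, $\{\delta_L\le s\}$ has measure at most $2s$. This gives uniform integrability on any finite number of segments, and also $\int_{P_j}\delta_L^{-1/2}d\mu\le Ca_j$. For each $L$ we have $\delta_L\ge m_{j+1}\ge m_j/9$ on $P_j$ for all but at most three values of $j$. The integral of $\delta_L^{-1/2}$ over $\bigcup_{j\ge J}P_j$ is therefore at most $Ca_J+3\sum_{j\ge J}m_j^{1/2}$, which tends to zero. Theorem 3(c) applies.

When $a_j\to0$ and $\sum a_j=\infty$, the two examples have the same $\alpha$ up to constants, yet only the second is Donsker. So no condition on the order of magnitude of $\alpha$ can close the gap between (c) and (d). In this critical range our exact criterion is the Gaussian one in (b), and we have not reduced it to an elementary integral.

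Finally, Theorem 3(b) does not extend to every Borel partial order. On the circle with Lebesgue measure, let $x\preceq y$ mean that $y$ lies on the forward orbit of $x$ under a fixed irrational rotation. Every Borel lower set has measure 0 or 1, so the class is pregaussian, but $D_n\equiv1$. The step of the proof that fails is the approximation by the finite relations $\preceq_N$.
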